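# Optimal Control of Itô Systems from a Deterministic Series: Borel Summability for Analytic, Shock-Free Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Expanding in the noise intensity replaces a stochastic control problem by a sequence of deterministic ones. The expansion of the optimal cost goes back to Fleming, but it can diverge, and an asymptotic series alone does not determine the cost at any fixed noise level. This paper proves that, below a noise threshold, the series is Borel summable to the exact optimal cost and also yields the optimal nonlinear feedback. We assume a finite horizon, uniformly analytic data, bounded noise coefficients that are nondegenerate on a fixed subset of the coordinates, and a deterministic value function with Lipschitz gradient. The dimension is arbitrary and the diffusion may be controlled. For linear drift, exogenous disturbances and convex costs that are uniformly convex in the control, as in automatic generation control (AGC), the last assumption is automatic. In that case weighted partial sums converge at an algebraic rate for every horizon and every noise level. Hard constraints and chance constraints are not covered.

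## I. Introduction

Wind generation exposes AGC systems to non-Gaussian disturbances, and controllers that account for them through scenarios are expensive to compute. Chen, Lin, Liu and Song [1] proposed a way around scenarios. They model the wind as an Itô process, expand the expected cost of a given policy into deterministic terms, and optimize the first two terms. Their work raises a basic question: can the stochastic control problem (SCP) itself, including its optimal nonlinear feedback, be recovered exactly from such terms?

Existing results for optimal control are asymptotic. Fleming [2], and later Fleming and Souganidis [3], expanded the optimal cost in the noise intensity $\epsilon$, for nondegenerate noise and in regions where the deterministic value function is smooth. Related expansions are used in economics [4] and in trajectory-based control [5]. These results fix the order and let $\epsilon\to0$. They do not say what higher orders achieve at a given $\epsilon$. For a fixed policy, [1] asserts convergence by making $\epsilon$ complex. That assertion is false in general (Section V), but complex noise intensity is also the starting point of this paper.

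Divergent series can sometimes be evaluated by Borel summation. Summability is known for the heat equation [6], for certain heat kernels and transition densities [7], [8], and for singularly perturbed Riccati equations [9]. It is also known for some nonlinear partial differential equations of special structure [10], [11]. We know of no published result of this kind for multidimensional Bellman equations.

Two difficulties arise. 1) Summability requires estimates for $\epsilon$ almost on the imaginary axis, where there is no maximum principle and little dissipation. 2) For complex $\epsilon$ the optimal drift is complex, even in coordinates that carry no noise, and complex transport is ill posed in spaces of smooth functions. The key idea is to solve the Bellman equation in a complex neighborhood of the state space whose width is proportional to $|\epsilon|$. This width absorbs the complex drift and costs only $O(|\epsilon|^2)$ in dissipation. The method therefore works when $|\epsilon|^2<R\operatorname{Re}\epsilon$ with $R$ small, which is exactly the kind of region that Borel summation needs.

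The contributions are as follows.

1. For analytic problems without shocks, in the sense of (A1)–(A3) below, the optimal cost and its first two derivatives are Borel sums of deterministic series below a noise threshold. The Bellman equation may be degenerate and fully nonlinear.
2. Convex Itô-AGC problems, defined by (C1)–(C2), satisfy these assumptions for every horizon. Their optimal cost is analytic at every positive noise level.
3. Weighted partial sums converge at an algebraic rate, and the excess cost of the resulting feedback is at most quadratic in the error. For convex Itô-AGC problems this holds at every noise level. If no rate is required, one table of weights per noise level serves all such problems.

Section II states the model. Section III presents the summability results, and Section IV gives the convergent formulation. Section V examines two solvable cases, and Section VI concludes. The theorems are proved in the appendices.

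## II. Itô Modeling of the Control Problem

### A. System Model

The state is $S=(X,Z)\in\mathbb R^d$, where $d=N_x+N_z$ and $N_x=0$ is allowed. Noise enters only through $Z$:

$$
dS_\tau=F(S_\tau,U_\tau)\,d\tau+\sqrt\epsilon\begin{bmatrix}0\\ \sigma(S_\tau,U_\tau)\end{bmatrix}dW_\tau,\qquad S_0=s. \tag{1}
$$

The functions $F$ and $\sigma$ are globally Lipschitz. Controls are progressively measurable, square integrable, and take values in a closed subset of $\mathbb R^{N_u}$. With $t\in[0,T]$ denoting the remaining time, the optimal cost is

$$
V^\epsilon(t,s)=\inf_U J^\epsilon(t,s;U),\qquad J^\epsilon=\mathbb E\Big[\int_0^t f(S_\tau,U_\tau)\,d\tau+g(S_t)\Big], \tag{2}
$$

where $f$ and $g$ are continuous and grow at most quadratically.

We write $\nabla$ for the gradient in $s$, $\nabla_z^2$ for the Hessian in $z$, and $M:M'=\sum M_{ij}M'_{ij}$. A *tube* is a set $\{|\operatorname{Im}s|<r\}$ in complex space. The letters $C,c$ denote positive constants.

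### B. Bellman Equation and Assumptions

For symmetric $M$, let

$$
\mathcal H(s,u,p,M)=f+F\cdot p+\tfrac12\sigma\sigma^\top:M,\qquad H(s,p,M)=\inf_u\mathcal H. \tag{3}
$$

The Bellman equation is

$$
\partial_tV=H(s,\nabla V,\epsilon\nabla_z^2V),\qquad V(0,\cdot)=g. \tag{4}
$$

- **(A1) No shocks.** For $\epsilon=0$, (4) has a $C^1$ solution $V_0$ on $[0,T]\times\mathbb R^d$, and $\nabla V_0$ is Lipschitz in $s$, uniformly in $t$.
- **(A2) Analytic data.** The function $g$ extends holomorphically to a tube, with bounded Hessian. For some $r>0$, $H$ extends holomorphically to the complex $r$-neighborhood $\mathcal O$ of $\mathcal G=\{(s,\nabla V_0(t,s),0)\}$, with $H_M$ and all second derivatives bounded. At real points of $\mathcal O$, the infimum in (3) is attained by a Lipschitz function $u^*(s,p,M)$.
- **(A3) Noise.** There is $\lambda>0$ such that $H_M\succeq\lambda I$ on $\mathcal G$.

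### C. Convex Itô-AGC Problems

The dynamics in [1] are the special case

$$
dX=(\mathbf AX+\mathbf BU+\mathbf CZ)\,d\tau,\qquad dZ=\mu(Z)\,d\tau+\sqrt\epsilon\,\sigma(Z)\,dW, \tag{5}
$$

with $\epsilon=1$. We call (2), (5) a *convex Itô-AGC problem* if $\mu$ is affine, $U$ ranges over $\mathbb R^{N_u}$, and the following hold for some $\lambda>0$.

- **(C1)** The matrix $a=\frac12\sigma\sigma^\top$ satisfies $a\succeq\lambda I$ and has a bounded holomorphic extension to a tube.
- **(C2)** The functions $f-\lambda|u|^2$ and $g$ are convex. They extend holomorphically to tubes, with bounded Hessians.

Condition (C2) allows quadratic costs together with penalties $\log(1+e^{k(\phi^\top(s,u)-\bar\phi)})$ on frequency, line and generator limits. The optimal feedback is then nonlinear in general.

Condition (C1) allows skewed and multimodal wind distributions. For $\mu(z)=-z$ and a centered density $\varrho$, Proposition 1 of [1] prescribes $a(z)=\varrho(z)^{-1}\int_z^\infty y\varrho(y)\,dy$. Suppose $\varrho$ is a finite Gaussian mixture with weights $\pi_i$, means $m_i$ and common variance $\varsigma^2$. Then

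$$
a(z)=\varsigma^2+\varrho(z)^{-1}\sum_i\pi_im_i\Psi\big((z-m_i)/\varsigma\big),
$$

where $\Psi$ is the normal tail function. Since $\sum\pi_im_i=0$, the last term is nonnegative for real $z$. In a thin tube $\varrho$ has no zeros, and this term tends to zero as $\operatorname{Re}z\to\pm\infty$. Thus every centered Gaussian kernel density estimate is covered. The exact beta, gamma and Laplace models of [1] are not.

## III. Series Expansion of the Optimal Cost

### A. Deterministic Terms

Put $b(t,s)=H_p(s,\nabla V_0,0)$ and

$$
G(t,s,p,M)=H(s,\nabla V_0+p,M)-H(s,\nabla V_0,0)-b\cdot p.
$$

Both $G$ and $G_p$ vanish at $(p,M)=0$. For $w=V-V_0$, equation (4) becomes

$$
\mathcal E_\epsilon(w):=\partial_tw-b\cdot\nabla w-G[w]=0,\qquad w(0,\cdot)=0, \tag{6}
$$

where $[w]$ denotes evaluation at $\big(t,s,\nabla w,\epsilon\nabla_z^2(V_0+w)\big)$.

Substitute $w=\sum_{n\ge1}\epsilon^nV_n$, and let $Q_n$ be the coefficient of $\epsilon^n$ in $G[w]$. It involves only $V_0,\dots,V_{n-1}$. Hence

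$$
V_n=\mathcal IQ_n,\qquad \mathcal Iq(t,s):=\int_0^tq(t',\gamma(t'))\,dt', \tag{7}
$$

where $\dot\gamma=-b(t',\gamma)$ and $\gamma(t)=s$. As the remaining time $t'$ decreases, $\gamma$ follows the deterministic optimal trajectory from $s$. Lemma 1 in Appendix A provides the smoothness needed in (7).

### B. Borel Summability

Let $\mathcal N_R=\{\epsilon\in\mathbb C:|\epsilon|^2<R\operatorname{Re}\epsilon\}$, the open disc with diameter $(0,R)$. We call $v$ *Borel summable with constants $(R,C,K)$* if it is holomorphic in $\mathcal N_R$ and there are coefficients $v_n$ such that

$$
\Big|v(\epsilon)-\sum_{n<N}v_n\epsilon^n\Big|\le CK^NN!\,|\epsilon|^N\qquad(N\ge0,\ \epsilon\in\mathcal N_R). \tag{8}
$$

The Nevanlinna–Sokal theorem [12] then gives the following. The series $\mathcal B(\tau)=\sum v_n\tau^n/n!$ continues holomorphically to the points at distance less than $1/K$ from $[0,\infty)$. At distance at most $1/(2K)$ it satisfies $|\mathcal B|\le C'e^{|\tau|/R}$, where $C'$ depends only on $(R,C,K)$. Moreover,

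$$
v(\epsilon)=\frac1\epsilon\int_0^\infty e^{-\tau/\epsilon}\mathcal B(\tau)\,d\tau\qquad(\epsilon\in\mathcal N_R). \tag{9}
$$

**Theorem 1:** Assume (A1)–(A3). There are constants $(R,C,K)$, independent of $(t,s)$, with the following properties.

(a) For $0<\epsilon<R$, $V^\epsilon$ is a classical solution of (4), and an optimal feedback is

$$
u^\epsilon=u^*(s,\nabla V^\epsilon,\epsilon\nabla_z^2V^\epsilon). \tag{10}
$$

(b) For $j=0,1,2$, each component of $\nabla^j(V^\epsilon-V_0)(t,s)$ extends to a Borel summable function of $\epsilon$ with these constants. Its series is $\sum_{n\ge1}\epsilon^n\nabla^jV_n(t,s)$.

Thus (9) recovers the optimal cost and the arguments of the optimal feedback exactly. The proof is in Appendix A.

### C. Arbitrary Noise Levels

The threshold $R$ may lie below the physical noise level. The next theorem shows that, for convex problems, the series determines the solution beyond the threshold.

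**Theorem 2:** A convex Itô-AGC problem satisfies (A1)–(A3) for every $T$, and Theorem 1(a) holds for every $\epsilon>0$. Each $\epsilon_0>0$ is the center of a complex disc to which $\nabla^j(V^\epsilon-V_0)$, $j\le2$, extend holomorphically, with bounds uniform in $(t,s)$.

The proof is in Appendix B.

## IV. Convergent Deterministic Formulation of the SCP

### A. Weighted Sums

For real weights $\omega_{N,n}$, define

$$
V^{[N]}=V_0+\sum_{n=1}^N\omega_{N,n}V_n,\qquad u^{[N]}=u^*(s,\nabla V^{[N]},\epsilon\nabla_z^2V^{[N]}), \tag{11}
$$

and let $e_N=\max_{j\le2}\sup_{t,s}|\nabla^j(V^{[N]}-V^\epsilon)|$. Ordinary truncation is the choice $\omega_{N,n}=\epsilon^n$.

**Theorem 3:**

(a) Assume (A1)–(A3) and $0<\epsilon<R$. Put $\kappa=1/(4K)$ and

$$
\omega_{N,n}=\kappa^n\sum_{k=n}^N{k\brack n}\prod_{i=1}^k\frac1{i+\kappa/\epsilon}, \tag{12}
$$

where ${k\brack n}$ are the unsigned Stirling numbers of the first kind. Then $e_N=O(N^{-\theta}\log N)$ with $\theta=\kappa(1/\epsilon-1/R)$.

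(b) For every $\epsilon>0$ and integer $k\ge2$, there are weights and an exponent $\theta>0$ depending only on $(\epsilon,k)$ with the following property. Every convex Itô-AGC problem has $e_N=O(N^{-\theta})$, provided that $k$ is large enough for that problem and that $\epsilon$.

(c) For every $\epsilon>0$, there is one table of weights, depending only on $\epsilon$, for which $e_N\to0$ in every convex Itô-AGC problem.

In each case, the cost of $u^{[N]}$ exceeds $V^\epsilon$ by at most $Ce_N^2$ for all large $N$.

The proof is in Appendix C. The weights (12) come from the classical factorial series for a Borel sum [13].

### B. Discussion of the Computational Burden

Evaluating (11) at one point $(t,s)$ requires one deterministic optimal trajectory $\gamma$. Consider the derivatives of $V_n$ along $\gamma$ of order $j$, where $n\le N$ and $j+2n\le2N+2$. Differentiate (4) at $\epsilon=0$ and the equations $(\partial_t-b\cdot\nabla)V_n=Q_n$. The only derivatives outside this range occur in the transport term, which is absorbed by differentiation along $\gamma$.

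These derivatives therefore satisfy a closed system of at most $(N+1)\binom{2N+2+d}{d}$ ordinary differential equations. No scenarios or state grid are needed. However, the system grows quickly with $d$, and we give no useful numerical bounds on $R$ or $\theta$.

## V. Case Study

Two solvable cases show that neither the summation nor (A1) can be omitted.

### A. Divergence of the Unweighted Series

Take $dZ=-Z\,d\tau+\sqrt{2\epsilon}\,dW$, $f=u^2$ and $g=\sqrt{1+z^2}$. This is a convex Itô-AGC problem with optimal control zero. Starting from $z=0$, $Z_t$ is centered Gaussian with variance $\epsilon(1-e^{-2t})$. Hence

$$
V_n(t,0)=\binom{1/2}{n}(2n-1)!!\,(1-e^{-2t})^n.
$$

For $t>0$ the series diverges at every $\epsilon\ne0$. This is Kovalevskaya's classical phenomenon for the heat equation, and it contradicts Theorem 1 of [1] as stated. By Theorem 3, suitably weighted sums converge for every $\epsilon>0$.

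### B. Effect of a Shock

Take $dZ=U\,d\tau+\sqrt\epsilon\,dW$, $f=u^2/2$ and $g=\cos z$. The Cole–Hopf formula gives

$$
e^{-V^\epsilon/\epsilon}=\frac1{\sqrt{2\pi\epsilon t}}\int e^{-\Phi(y)/\epsilon}dy,\qquad \Phi(y)=\cos y+\frac{(y-z)^2}{2t},
$$

and $V_0=\min\Phi$. For $T<1$ we have $|\partial_z^2V_0|\le1/(1-T)$, so Theorem 1 applies. A shock forms at $(t,z)=(1,0)$.

**Proposition 1:** For $t>1$ and all sufficiently small $|z|$, $V^\epsilon(t,z)$ is not Borel summable.

*Proof:* Suppose it is. Then $(V^\epsilon-V_0)/\epsilon$ is summable by (8). So is $E=e^{-(V^\epsilon-V_0)/\epsilon}$, because summability is preserved by substitution into convergent power series [14, Ch. 5]. Let $\mathcal B$ be the Borel transform of $E$, and let $m(\tau)$ be the length of $\{\Phi\le V_0+\tau\}$. Then

$$
E=(2\pi t)^{-1/2}\epsilon^{-3/2}\int_0^\infty e^{-\tau/\epsilon}m(\tau)\,d\tau.
$$

Comparison with (9) and uniqueness of the Laplace transform give

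$$
m(\tau)=\sqrt{2t\tau}\int_0^1(1-x)^{-1/2}\mathcal B(\tau x)\,dx.
$$

Thus $m$ is smooth for $\tau>0$. But $\Phi$ has a local maximum near $y=0$, with value $V_0+\tau_1$ for some $\tau_1>0$. Hence $m(\tau_1+\eta)-m(\tau_1-\eta)\ge c\sqrt\eta$ for small $\eta$, a contradiction. $\square$

For small $z\ne0$, the global minimum of $\Phi$ is unique and nondegenerate, so $V_0$ is analytic near $(t,z)$. Local smoothness, which suffices for an asymptotic expansion, therefore does not suffice for summability.

## VI. Conclusion

Under (A1)–(A3), the deterministic series of an SCP determines its optimal cost and feedback exactly below a noise threshold. For convex Itô-AGC problems it does so at every noise level, through weighted sums that converge at an algebraic rate. Chance constraints, hard limits and unbounded diffusion coefficients remain outside these results.

## Appendix A: Proof of Theorem 1

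A function of $(t,s)$ is called *regular* if it is continuous and is holomorphic in $s$. Functions inserted in an evolution equation are also required to have a regular time derivative and to vanish at $t=0$.

### A. Bounds on the Deterministic Terms

**Lemma 1:** $V_0$ has a regular extension to a tube, with bounded Hessian, which solves (4) with $\epsilon=0$.

*Proof:* The field $b$ is continuous and is Lipschitz in $s$. Let $\dot\gamma=-b(t,\gamma)$, $\gamma(0)=y$, and $\pi=\nabla V_0(t,\gamma)$. For small real $e$, (4) and (A1) give

$$
\frac d{dt}\big[V_0(t,\gamma+e)-V_0(t,\gamma)\big]=H_s(\gamma,\pi,0)\cdot e+O(|e|^2).
$$

Integrating and letting $e\to0$ shows that $(\gamma,\pi)$ solves $\dot\gamma=-H_p$, $\dot\pi=H_s$, with initial value $(y,\nabla g(y))$. By (A2) and Gronwall's inequality, this solution extends holomorphically to a tube in $y$, with bounded first derivatives. Its second derivatives are bounded on a smaller tube by Cauchy's estimate.

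On $\mathbb R^d$, the map $y\mapsto\gamma(t,y)$ is a bi-Lipschitz bijection, uniformly in $t$. The inverse function theorem therefore gives holomorphic inverses, with bounded derivatives, on complex balls of a fixed radius about all real points. The resulting extensions of $\nabla V_0=\pi\circ\gamma^{-1}$ agree on overlaps, and so do those of $V_0$. Vitali's theorem gives continuity in $t$. The integrated form of (4) extends by the identity theorem. $\square$

We can now fix $r_0>0$ such that $\nabla b$, $\nabla^2V_0$, $G$, and their derivatives of each fixed order in $(s,p,M)$ are bounded for $|\operatorname{Im}s|,|p|,|M|<r_0$. Fix $L\ge1+\sup|\nabla b|$ that also bounds the second derivatives of $G$.

**Lemma 2:** On a fixed tube, $|Q_n|+|\nabla^jV_n|\le K_1^nn!$ for some $K_1$, all $n\ge1$ and all $j\le3$.

*Proof:* We use Nagumo norms, as in [15]. Choose $\rho>0$ with $2\rho T\le\min(1,r_0)$, and set

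$$
\delta(t,s)=\rho(2T-t)-e^{Lt}|\operatorname{Im}s|,\qquad \|q\|_k=\sup_{\delta>0}\delta^k|q|.
$$

Cauchy's estimate at radius $e^{-LT}\delta/(k+1)$ gives $\|\nabla q\|_{k+1}\le C(k+1)\|q\|_k$. Since $b$ is real at real points, $|\operatorname{Im}b|\le L|\operatorname{Im}s|$. The curves in (7) thus satisfy

$$
\delta(t',\gamma(t'))\ge\delta(t,s)+\rho(t-t'),\qquad |\partial\gamma(t')/\partial s|\le e^{LT}.
$$

Differentiating under the integral in (7), we obtain, for $k\ge1$,

$$
\|\mathcal Iq\|_k+\|\nabla\mathcal Iq\|_k\le C\|q\|_k,\qquad \|\nabla^2\mathcal Iq\|_{k+1}\le C(k+1)\|q\|_k,
$$

with $C$ independent of $k$.

Put $q_0=1$ and $q_n=\|Q_n\|_n/n!$. The coefficient of $\epsilon^n$ in the argument of $G$ is $(\nabla V_n,\nabla_z^2V_{n-1})$. Its two components have $\|\cdot\|_n$-norms at most $Cn!\,q_n$ and $Cn!\,q_{n-1}$. Expand $G$ in its Taylor series in $(p,M)$. Its $j$-linear term has norm at most $C^j$, and its linear term involves only $M$. Since $n_1!\cdots n_j!\le n!$,

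$$
q_n\le Cq_{n-1}+\sum_{j\ge2}\ \sum_{\substack{n_1+\dots+n_j=n\\ n_i\ge1}}\ \prod_{i=1}^jC(q_{n_i}+q_{n_i-1}).
$$

By induction, $\sum_{n\ge1}q_n\epsilon^n$ is majorized by the solution, vanishing at $\epsilon=0$, of

$$
q=C\epsilon(1+q)+\frac{y^2}{1-y},\qquad y=C\big(q+\epsilon(1+q)\big).
$$

This solution is analytic near zero by the implicit function theorem, so $q_n\le C^n$. Restrict to a tube on which $\delta\ge\rho T/2$, and apply Cauchy's estimate on a smaller one. $\square$

Let $w_N=\sum_{n=1}^N\epsilon^nV_n$, and fix a sufficiently small $c_1\le1/(2K_1)$. For complex $|\epsilon|\le c_1/N$,

$$
|\nabla^jw_N|\le2K_1|\epsilon|\quad(j\le3),\qquad |\mathcal E_\epsilon(w_N)|\le C(N|\epsilon|/c_1)^{N+1}. \tag{13}
$$

The first bound follows from $n!\le N^{n-1}$. Together with Lemma 2, it shows that $\mathcal E_\epsilon(w_N)$ is holomorphic in this disc and bounded independently of $N$. By (7), it vanishes to order $N+1$ at zero. Schwarz's lemma gives the second bound.

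### B. Linear Equations in Thin Tubes

Define

$$
D(\rho)=\{(t,s):0\le t\le T,\ |\operatorname{Im}s|<\rho e^{-2Lt}\},\qquad |q|_\rho=\sup_{D(\rho)}|q|.
$$

**Lemma 3:** Let $L\ge1$, $0<h\le1$ and $h<\rho\le2h$. Let the vector $\beta$ and the matrix $\alpha$ be regular on $D(\rho)$. Suppose that, for some $\nu>0$,

$$
\begin{gathered}
|\nabla\beta|\le L,\qquad |\operatorname{Im}\beta|\le he^{-2LT}\ \text{ at real points},\\
\operatorname{Re}(\bar\zeta^\top\alpha\zeta)\ge\nu|\zeta|^2\quad(\zeta\in\mathbb C^{N_z}),\qquad |\alpha|+|\nabla\alpha|\le L\sqrt\nu.
\end{gathered} \tag{14}
$$

For bounded regular $q$, the equation

$$
\partial_tv=\beta\cdot\nabla v+\alpha:\nabla_z^2v+q,\qquad v(0,\cdot)=0, \tag{15}
$$

has a unique regular solution that is bounded on each $D(\rho')$, $\rho'<\rho$. It satisfies

$$
|v|_{\rho-\eta}\le C\eta^{-d}|q|_\rho\qquad(0<\eta<\rho), \tag{16}
$$

where $C$ depends only on $L,T,d$. If the data depend holomorphically on a parameter and satisfy these assumptions uniformly, then $v$ depends holomorphically on it.

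*Proof:* We first prove (16) for a given solution. Fix $(t_1,s_1)\in D(\rho-\eta)$, choose $\max(h,\rho-\eta/2)<\rho'<\rho$, and put $r(t)=\rho'e^{-2Lt}$. On $|\operatorname{Im}s|=r(t)$, (14) gives

$$
|\operatorname{Im}\beta|<2Lr(t)=-\dot r(t). \tag{17}
$$

Hence the curve $\dot\gamma=-\beta(t,\gamma)$, $\gamma(t_1)=s_1$, stays in $D(\rho')$ for $t\le t_1$. Set

$$
\phi=\big(1+|\operatorname{Re}(s-\gamma(t))|^2\big)^{-d-1},\qquad E(t)=\int_{|\operatorname{Im}s|<r(t)}|v|^2\phi,
$$

where the integral is over a subset of $\mathbb C^d=\mathbb R^{2d}$. The decay of $\phi$ justifies the integrations by parts below.

Because $v$ is holomorphic, $\beta\cdot\nabla v=Yv$ for the *real* vector field

$$
Y=\operatorname{Re}\beta\cdot\nabla_{\operatorname{Re}s}+\operatorname{Im}\beta\cdot\nabla_{\operatorname{Im}s}.
$$

The bound on $\nabla\beta$ gives $|\operatorname{div}Y|\le C$ and $|(\partial_t-Y)\phi|\le C\phi$. By (17), the boundary flux of $Y$ is dominated by the shrinking of the domain. The transport term, the moving weight and the moving boundary therefore contribute at most $CE$ to $\dot E$.

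For the diffusion term, integrate by parts in $\operatorname{Re}z$. Since $|\nabla_{\operatorname{Re}z}(\alpha\phi)|\le C\sqrt\nu\,\phi$,

$$
\operatorname{Re}\int(\alpha:\nabla_z^2v)\,\bar v\,\phi\le\int\big(-\nu|\nabla_zv|^2+C\sqrt\nu\,|\nabla_zv||v|\big)\phi\le CE. \tag{18}
$$

Thus $\dot E\le CE+C|q|_\rho^2$, and $E(t_1)\le C|q|_\rho^2$. The mean value inequality on the ball of radius $e^{-2LT}\eta/2$ about $s_1$ proves (16). Uniqueness follows.

For existence, replace $\partial_{z_i}\partial_{z_j}$ by $\Delta_i^-\Delta_j^+$, where $\Delta^\pm$ are forward and backward difference quotients with a real step $\ell\le1$. Real shifts preserve $D(\rho)$, so the diffusion operator becomes bounded on bounded regular functions. By (17), we can integrate along the curves of $-\beta$. This gives a Volterra equation, which Picard iteration solves.

Summation by parts gives (18) for the modified equation, with $\Delta^+v$ in place of $\nabla_zv$ and shifted copies of $v$ in the cross term. A shift changes $\phi$ by a bounded factor. Hence (16) holds uniformly in $\ell$. Cauchy's estimates and the equation give local equicontinuity, and every limit as $\ell\to0$ solves (15). By uniqueness, the whole family converges. Picard iteration and bounded limits both preserve holomorphic dependence on a parameter. $\square$

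### C. The Nonlinear Equation

The linearization of (6) at $w$ has the form (15), with

$$
\beta=b+G_p[w],\qquad \alpha=\epsilon G_M[w]. \tag{19}
$$

The next lemma is Newton's method in shrinking complex domains, in the manner of Kolmogorov and Moser; see [16].

**Lemma 4:** Let $|\epsilon|\le L$, $0<h\le1$, and let $\tilde w$ be bounded and regular on $D(2h)$. Let $\mathcal W$ consist of the functions $w$, regular on some $D(\rho)$ with $h<\rho\le2h$, that satisfy $|\nabla^j(w-\tilde w)|\le h^2$ for $j\le3$. Suppose that, for every $w\in\mathcal W$, the function $G$ is holomorphic at $[w]$, its second derivatives in $(p,M)$ there are bounded by $L$, and (19) satisfies (14).

There is $c=c(L,T,d)$ such that, if

$$
|\mathcal E_\epsilon(\tilde w)|_{2h}\le ch^{2d+8},
$$

then (6) has a solution $w\in\mathcal W$ on $D(3h/2)$. If $\epsilon$ is real and $\tilde w$ is real at real points, so is $w$. If the assumptions hold on an open set of $\epsilon$ and $\tilde w$ is holomorphic in $\epsilon$, so is $w$.

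*Proof:* Put $\rho_k=(3+2^{-k})h/2$ and $w^0=\tilde w$. Given $w^k$, solve (15) on $D(\rho_k)$ with the coefficients (19) at $w^k$ and with $q=-\mathcal E_\epsilon(w^k)$. Call the solution $v^k$, and set $w^{k+1}=w^k+v^k$.

Write $\delta_k=|\mathcal E_\epsilon(w^k)|_{\rho_k}$ and $m=2d+6$. As long as the iterates remain in $\mathcal W$, Lemma 3, Cauchy's estimate and Taylor's formula give

$$
\max_{j\le3}|\nabla^jv^k|_{\rho_{k+1}}\le C(2^k/h)^{d+3}\delta_k,\qquad \delta_{k+1}\le C(2^k/h)^m\delta_k^2.
$$

The numbers $x_k=C(2^{k+1}/h)^m\delta_k$ therefore bound the corrections and satisfy $x_{k+1}\le x_k^2$. For small $c$ we have $x_0\le h^2/2$, so $\sum x_k\le h^2$. By induction the iterates remain in $\mathcal W$, and they converge to a solution on $D(3h/2)$. By Lemma 3, each step preserves reality and holomorphic dependence. $\square$

### D. Completion of the Proof

*Step 1: Solution for complex noise intensity.* Consider the regular functions with

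$$
|\nabla^jw|\le(2K_1+1)|\epsilon|\qquad(j\le3). \tag{20}
$$

Let $a_0(t,s)=G_M(t,s,0,0)$. Recall that $G_p(t,s,0,0)=0$ for all $s$. For small $|\epsilon|$ and $h$, there is a constant $C_1\ge1$ such that, on subsets of $D(2h)$,

$$
\begin{gathered}
|G_p[w]|+|\nabla(G_p[w])|\le C_1|\epsilon|,\qquad |G_M[w]|+|\nabla(G_M[w])|\le C_1,\\
|G_M[w]-a_0(t,\operatorname{Re}s)|\le C_1(|\epsilon|+h).
\end{gathered}
$$

Put $A=C_1e^{2LT}$. For $\epsilon\in\mathcal N_R$, take

$$
A|\epsilon|\le h\le4A|\epsilon|,\qquad \nu=\tfrac12\lambda\operatorname{Re}\epsilon.
$$

The conditions on $\beta$ in (14) hold for small $R$. Using (A3) and $|\epsilon|^2<R\operatorname{Re}\epsilon$, we also have, for small $R$,

$$
\operatorname{Re}(\bar\zeta^\top\alpha\zeta)\ge\big(\lambda\operatorname{Re}\epsilon-C_1(1+4A)|\epsilon|^2\big)|\zeta|^2\ge\nu|\zeta|^2,
$$

$$
|\alpha|+|\nabla\alpha|\le C_1|\epsilon|\le C_1\sqrt{2R\nu/\lambda}\le L\sqrt\nu.
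$$

Thus (14) holds for every function satisfying (20).

Apply Lemma 4 with $\tilde w=w_{2d+8}$. For small $R$ we have $h^2\le|\epsilon|$, so every member of $\mathcal W$ satisfies (20). By (13), the residual is $O(|\epsilon|^{2d+9})$, which is at most $ch^{2d+8}$. We obtain a solution $w^\epsilon$ satisfying (20).

*Step 2: Stability and holomorphy.* Let $w,w'$ satisfy (20) on $D(3h/2)$ with $h=A|\epsilon|$. Their difference solves (15) with $q=\mathcal E_\epsilon(w)-\mathcal E_\epsilon(w')$, where the coefficients (19) are averaged over the segment from $w'$ to $w$. Averaging preserves (14). By (16) and Cauchy's estimate, at real points and for $j\le2$,

$$
|\nabla^j(w-w')|\le C|\epsilon|^{-d-2}\,|\mathcal E_\epsilon(w)-\mathcal E_\epsilon(w')|_{3h/2}. \tag{21}
$$

In particular, $w^\epsilon$ does not depend on the choice of $h$. Near any $\epsilon_0\in\mathcal N_R$ we may keep $h=2A|\epsilon_0|$ fixed. Lemma 4 then shows that $w^\epsilon$ is holomorphic in $\epsilon$, and so are its $s$-derivatives.

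*Step 3: Remainder bounds.* Let $n\ge1$ and $N=n+d+1$, and set $w_0=0$. We claim that, at real points and for $j\le2$,

$$
|\nabla^j(w^\epsilon-w_{n-1})|\le CN^{d+2}(N|\epsilon|/c_1)^n. \tag{22}
$$

By Lemma 2, $|\epsilon^k\nabla^jV_k|\le(N|\epsilon|/c_1)^k$ for $1\le k\le N$. If $N|\epsilon|\le c_1$, apply (21) and (13) to $w^\epsilon-w_N$, and add the $d+2$ terms with $n\le k\le N$. If $N|\epsilon|>c_1$, bound $w^\epsilon$ by (20) and each of the $n-1$ terms of $w_{n-1}$ separately. This proves (22) in both cases.

Since $N^n\le e^{n+d+1}n!$, (22) gives (8) with a suitable $K$. The bound of order zero follows from (20).

*Step 4: Verification.* For real $\epsilon\in(0,R)$, the function $V=V_0+w^\epsilon$ is a real classical solution of (4), with bounded second and third $s$-derivatives. Write $P=(\nabla V,\epsilon\nabla_z^2V)$, evaluated at $(t-\tau,S_\tau)$. For every admissible control, Itô's formula gives

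$$
J^\epsilon(t,s;U)-V(t,s)=\mathbb E\int_0^t\big[\mathcal H(S_\tau,U_\tau,P)-H(S_\tau,P)\big]\,d\tau. \tag{23}
$$

The stochastic integral has mean zero because $\mathbb E\sup|S|^2$ and $\mathbb E\int|\sigma|^2$ are finite. The integrand in (23) is nonnegative. It vanishes under the feedback $u^*(s,P)$, which is Lipschitz in $s$ and hence admissible. Thus $V=V^\epsilon$, and (10) is optimal. $\square$

## Appendix B: Proof of Theorem 2

*Step 1: Assumptions (A1)–(A3).* Here $H=H^0(s,p)+a(z):M$, and $u^*$ solves $f_u(s,u^*)=-\mathbf B^\top p_x$. By (C2) and the implicit function theorem, $u^*$ extends holomorphically, with bounded derivative, to a tube in $(s,p)$. Since $H^0_s=f_s(s,u^*)+F_s^\top p$ and $H^0_p=F(s,u^*)$, the second derivatives of $H^0$ are bounded there. Together with (C1), this gives (A2) and (A3).

The deterministic cost is jointly convex in $(s,U)$ and uniformly convex in $U$. Its Hessian in $s$ is bounded uniformly in $U$. Its infimum $V_0$ is therefore convex and uniformly semiconcave in $s$, so $\nabla V_0$ is Lipschitz in $s$.

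By the maximum principle, the optimal controls are continuous and are bounded locally uniformly in $(t,s)$. Standard dynamic programming [17] then shows that $V_0$ is locally Lipschitz and satisfies (4), with $\epsilon=0$, almost everywhere. Convexity makes $\nabla V_0$ jointly continuous, so the equation makes $V_0$ of class $C^1$. This proves (A1).

In this setting $G$ is holomorphic, with bounded derivatives, whenever $|\operatorname{Im}s|$ and $|\operatorname{Im}p|$ are small and $(p,M)$ ranges over a bounded set.

*Step 2: Bounds at real points.* Call $\epsilon>0$ *good* if (6) has a bounded regular solution $w$ on some tube that is real at real points. Appendix A shows that all $\epsilon<R$ are good. For good $\epsilon$, (23) shows that $V=V_0+w$ equals $V^\epsilon$ and that (10) is optimal.

Fix $0<\epsilon_-<\epsilon_+$ with $\epsilon_-<R$. We claim that

$$
|\nabla^kw|\le C_k\quad\text{on }[0,T]\times\mathbb R^d\qquad(k\ge0), \tag{24}
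$$

uniformly over good $\epsilon\in[\epsilon_-,\epsilon_+]$.

The process $Z$ does not depend on $x$ or $U$. The convexity argument of Step 1 therefore gives $0\preceq\nabla_x^2V\preceq CI$. For the other derivatives we use Bernstein's method. Put

$$
\mathcal L=\partial_t-H^0_p(s,\nabla V)\cdot\nabla-\epsilon a:\nabla_z^2.
$$

With subscripts $i,j$ denoting derivatives in $s$, (4) gives

$$
\begin{aligned}
\mathcal LV_{ij}={}&H^0_{s_is_j}+H^0_{s_ip}\cdot\nabla V_j+H^0_{s_jp}\cdot\nabla V_i+\nabla V_i^\top H^0_{pp}\nabla V_j\\
&+\epsilon\big(a_{ij}:\nabla_z^2V+a_i:\nabla_z^2V_j+a_j:\nabla_z^2V_i\big).
\end{aligned}
$$

Because $H^0_{p_z}=\mu(z)$, we have $H^0_{xp_z}=0$, and $H^0_{pp}$ has only a $p_xp_x$ block. Also, $a$ does not depend on $x$. Let $\Theta$ be, in turn, $\nabla_x\nabla_zV$, $\nabla_z^2V$, $\nabla^3V$, $\nabla^4V$, and so on. Given bounds on the preceding tensors, we obtain

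$$
|\mathcal L\Theta|\le C(1+|\Theta|+|\nabla_z\Theta|).
$$

For the first two tensors this follows from the displayed identity. At order $k\ge3$, the differentiated equation is linear in $\nabla^kV$. Its remaining terms of order $k+1$ come from differentiating $a$ once, and they are components of $\nabla_z\Theta$.

Ellipticity in $z$ absorbs these terms:

$$
\mathcal L|\Theta|^2\le2|\Theta||\mathcal L\Theta|-2\lambda\epsilon_-|\nabla_z\Theta|^2\le C(1+|\Theta|^2).
$$

Since $\epsilon$ is good, $\Theta$ and its $s$-derivatives are bounded. Itô's formula along the optimal process and Gronwall's inequality then bound $\Theta$ in terms of $C$ and the derivatives of $g$. This proves (24) for $k\ge2$.

Finally, $\partial_tw=\bar b\cdot\nabla w+\epsilon a:\nabla_z^2V$, where $\bar b=\int_0^1H^0_p(s,\nabla V_0+y\nabla w)\,dy$ is Lipschitz in $s$. Integration along the curves of $-\bar b$ bounds $w$, and interpolation bounds $\nabla w$.

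*Step 3: A step of uniform size in $\epsilon$.* Let $\epsilon_0\in[\epsilon_-,\epsilon_+]$ be good, with solution $w$. We use the analytic smoothing of Moser and Zehnder [16]. Take a real function $\chi$ whose Fourier transform is smooth, compactly supported, and equal to one near zero. Put $\chi_h=h^{-d}\chi(\cdot/h)$ and $\tilde w=\chi_h*w$. Then $\tilde w$ is entire in $s$. By (24), each of its $s$-derivatives is bounded on $|\operatorname{Im}s|\le2h$, uniformly in $h$ and $\epsilon_0$.

Let $l=2d+9$. We claim that $\mathcal E_{\epsilon_0}(\tilde w)=O(h^l)$ on this tube. Fix a point $s$ in it, and put $\xi=\operatorname{Re}s$ and $\hat b=b-b(t,\xi)$. Constant vector fields commute with convolution, so (6) gives

$$
\mathcal E_{\epsilon_0}(\tilde w)=\chi_h*\big(\hat b\cdot\nabla w+G[w]\big)-\big(\hat b\cdot\nabla\tilde w+G[\tilde w]\big).
$$

Convolution with $\chi_h$ reproduces polynomials, and $\chi$ decays rapidly in every tube. Hence, if $|\nabla^l\varphi(y)|\le C(1+|y-\xi|)$, then $(\chi_h*\varphi)(s)$ equals the Taylor polynomial of $\varphi$ at $\xi$ of degree $l-1$, evaluated at $s$, up to $O(h^l)$.

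Apply this to $\hat b\cdot\nabla w+G[w]$, to $\nabla w$ and to $\nabla^2w$. Since $\hat b$ and $G$ are holomorphic, both terms of the residual equal the Taylor polynomial of $\hat b\cdot\nabla w+G[w]$ up to $O(h^l)$. This proves the claim. The same residual bound holds for complex $\epsilon$ with $|\epsilon-\epsilon_0|<h^l$.

We now check the assumptions of Lemma 4. For $w'\in\mathcal W$, the coefficients are $\beta=H^0_p(s,\nabla V_0+\nabla w')$ and $\alpha=\epsilon a(z)$. The quantities $|\nabla\beta|$, $|\alpha|$ and $|\nabla\alpha|$ are bounded independently of $h$ and $\epsilon_0$. At real points $|\operatorname{Im}\beta|\le Ch^2$, because $\tilde w$ is real there. Take $\nu=\lambda\epsilon_-/2$, then $L$ large, and then $h$ small. All assumptions of Lemma 4 hold, with $h$ independent of $\epsilon_0$.

We obtain uniformly bounded solutions that are holomorphic in $|\epsilon-\epsilon_0|<h^l$, and every real point of this disc is good. Starting from $\epsilon_-$, finitely many steps cover $[\epsilon_-,\epsilon_+]$. Since $\epsilon_\pm$ are arbitrary, the theorem follows. $\square$

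## Appendix C: Proof of Theorem 3

*Part (a).* Let $v$ satisfy (8), and put $\varphi(\xi)=\mathcal B(-\kappa\log(1-\xi))$. For $|\xi|<1$, the argument of $\mathcal B$ is within $2\kappa$ of $[0,\infty)$. Thus $\varphi$ is holomorphic in the unit disc, and $|\varphi(\xi)|\le C|1-\xi|^{-\kappa/R}$. Its $k$th Taylor coefficient is $\frac1{k!}\sum_n{k\brack n}\kappa^nv_n$. With $p=\kappa/\epsilon$, (9) becomes

$$
v(\epsilon)=p\int_0^1(1-\xi)^{p-1}\varphi(\xi)\,d\xi.
$$

Replace $\varphi$ by its Taylor polynomial $\varphi_N$ of degree $N$. Since

$$
p\int_0^1(1-\xi)^{p-1}\xi^k\,d\xi=\frac{k!}{(p+1)\cdots(p+k)},
$$

the result is $v^{[N]}=v_0+\sum_{n=1}^N\omega_{N,n}v_n$, with the weights (12). For $0\le\xi<1$, Cauchy's remainder formula on the circle of radius $(1+\xi)/2$ gives

$$
|\varphi(\xi)-\varphi_N(\xi)|\le C(1-\xi)^{-\kappa/R}\,e^{-N(1-\xi)/2}\log\frac e{1-\xi}.
$$

Integration yields

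$$
|v(\epsilon)-v^{[N]}(\epsilon)|\le CN^{-\kappa(\operatorname{Re}(1/\epsilon)-1/R)}\log N\qquad(N\ge2). \tag{25}
$$

This bound is locally uniform in $\epsilon\in\mathcal N_R$ and uniform over functions with the same constants in (8). Applying it to the functions in Theorem 1(b) proves (a).

*Part (b).* Let $\Sigma_k=\{\zeta:0<|\zeta|<2\epsilon,\ |\arg\zeta|<1/k\}$. Let $\mathcal K_k$ be the class of functions that are holomorphic and bounded by $k$ on $\mathcal N_{1/k}\cup\Sigma_k$, and are Borel summable with constants $(1/k,k,k)$.

The extensions in Theorems 1 and 2 are defined on discs centered on the real axis, so they agree on overlaps. Hence, for a given convex Itô-AGC problem and all large $k$, every component of $\nabla^j(V^\zeta-V_0)(t,s)$, $j\le2$, belongs to $\mathcal K_k$ as a function of $\zeta$.

Let $\psi$ map the unit disc conformally onto $\Sigma_k$, with $\psi(0)=\frac12\min(\epsilon,1/k)$ and $\psi'(0)>0$. Put $x=\psi^{-1}(\epsilon)\in(0,1)$. Choose $0<\rho<x/2$ so small that $\psi$ maps $\{|\xi|\le\rho\}$ into $\mathcal N_{1/k}$.

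For $v\in\mathcal K_k$, let $c_j$ and $\hat c_j$ be the Taylor coefficients of $v\circ\psi$ and $v^{[N]}\circ\psi$, where $v^{[N]}$ uses $\kappa=1/(4k)$. Cauchy's estimate and (25) give $|c_j|\le k$ and $|c_j-\hat c_j|\le CN^{-\theta_1}\rho^{-j}$ for some $\theta_1>0$. Take $J=\lfloor\theta_1\log N/\log(1/\rho)\rfloor$. Then

$$
\Big|v(\epsilon)-\sum_{j\le J}\hat c_jx^j\Big|\le Cx^J+CN^{-\theta_1}(x/\rho)^J\le CN^{-\theta}, \tag{26}
$$

where $C$ and $\theta>0$ depend only on $(\epsilon,k)$. The sum is a linear combination of $v_0,\dots,v_N$ whose coefficients are real and depend only on $(\epsilon,k,N)$. In our application $v_0=0$, so this proves (b).

*Part (c).* Let $k=k(N)\to\infty$ so slowly that the right side of (26) tends to zero. This choice depends only on $\epsilon$. The functions arising from any fixed convex Itô-AGC problem lie in $\mathcal K_{k(N)}$ for all large $N$, which proves (c).

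*Excess cost.* Let $P^{[N]}=(\nabla V^{[N]},\epsilon\nabla_z^2V^{[N]})$. For large $N$, it is uniformly close to $P$. The feedback $u^{[N]}$ is then defined, and it is Lipschitz by Lemmas 1 and 2. The affine function $\mathcal H(s,u^{[N]},\cdot)$ lies above $H(s,\cdot)$ and touches it at $P^{[N]}$, so it is the tangent plane there. The integrand in (23) is therefore at most $C|P-P^{[N]}|^2\le Ce_N^2$. $\square$
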